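\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\tilde{M}}
\newcommand{\SM}{\mathcal{SM}}
\newcommand{\e}{\varepsilon}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\title{A short proof of the solvability criterion for the Prony problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Prony system, Pad\'e approximation, Hankel matrices,
Moments inversion.}
\subjclass[2020]{41A21, 15B05, 94A12}

\begin{abstract}
The Prony system
\[
\sum_{j=1}^{d}a_{j}x_{j}^{k}=m_{k},\qquad k=0,1,\dots,2d-1,
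\]
may have no complex solution, even when multiple nodes are admitted.
Batenkov and Yomdin showed that this confluent problem is solvable exactly
when the $d\times(d+1)$ Hankel matrix of the data has a nonzero leading
minor of order equal to its rank $r$. The solution is then unique and has
$r$ nodes, counted with multiplicity.

We give a short self-contained proof of the whole theorem from one identity.
For existence we use a Pad\'e denominator of the largest allowed degree $d$,
and no recurrence has to be extended. For the converse we use divisibility
of polynomials, and no Vandermonde factorization is needed. We also bound
from below the rate at which the largest node grows near unsolvable data,
and reprove the results of Batenkov and Yomdin on bases of finite
differences.
\end{abstract}

\maketitle

\section{Introduction}

Consider a signal supported at finitely many distinct nodes
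$x_{1},\dots,x_{s}\in\CC$:
\begin{equation}
F(x)=\sum_{j=1}^{s}\sum_{\ell=0}^{d_{j}-1}a_{j,\ell}\,
\delta^{(\ell)}(x-x_{j}),\qquad a_{j,\ell}\in\CC,\quad a_{j,d_{j}-1}\neq0.
\label{eq:signal}
\end{equation}
Here $\delta^{(\ell)}(x-\tau)$ denotes the functional
$f\mapsto f^{(\ell)}(\tau)$. (The sign convention of distribution theory
would only replace $a_{j,\ell}$ by $(-1)^{\ell}a_{j,\ell}$.) The
\emph{multiplicity vector} of $F$ is $(d_{1},\dots,d_{s})$, and its
\emph{rank} is $d_{1}+\dots+d_{s}$. The zero signal has rank $0$.
Prescribing the values of $F$ on $1,x,\dots,x^{2d-1}$, where $d\ge1$, gives
the confluent form of the system of Prony \cite{prony}:
\begin{equation}
\sum_{j=1}^{s}\sum_{\ell=0}^{d_{j}-1}\frac{k!}{(k-\ell)!}\,a_{j,\ell}\,
x_{j}^{k-\ell}=m_{k},\qquad k=0,1,\dots,2d-1,
\label{eq:prony}
\end{equation}
in which the terms with $\ell>k$ are omitted.

\begin{problem}[Prony problem of order $d$]\label{prob:prony}
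For $\mu=(m_{0},\dots,m_{2d-1})\in\CC^{2d}$, find a signal of rank at most
$d$ satisfying \eqref{eq:prony}.
\end{problem}

Batenkov and Yomdin \cite[Theorems 3.5 and 3.6]{BY} determined when this
problem, and the equivalent Pad\'e problem, can be solved. If the
$d\times(d+1)$ matrix $(m_{i+j})$ has rank $r$, the condition is that its
leading $r\times r$ minor be nonzero. As they point out, the criterion
collects facts known in Pad\'e theory \cite{BG}. Our purpose is to simplify
its proof.

The proof in \cite[Appendix A]{BY} builds a denominator of degree $r$. The
resulting fraction is at first known to match only $d+r$ of the $2d$
moments, and the main effort goes into carrying a recurrence over to the
remaining ones. The converse rests on a factorization through confluent
Vandermonde matrices. The method of Iohvidov \cite{Ioh}, in the short form
given by Bakan and Berg \cite[Theorem 3]{BB}, also starts from a recurrence
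of order $r$, and compares its continuation with the data by determinant
identities. Elkies \cite[Lemma 4 and Proposition 1]{Elk} describes the
kernel of a Hankel matrix for arbitrary data, using binary forms, duality
and a dimension count for common divisors and multiples.

None of these steps is needed for the criterion. Its hypothesis says at
once that the last column of the matrix is a combination of the others.
This gives a denominator of degree exactly $d$, and such a denominator
matches all $2d$ moments. The fraction may be reducible, which does no
harm. Its reduced degree is found afterwards, by an argument that also
gives the converse and uniqueness.

The simplification lies in this choice and order of steps, and the
ingredients are classical. The linearized equations, and the role of a
denominator of full degree, are standard \cite{BG}, and both are noted in
\cite[Appendix A]{BY}. Conditions like ours on the last column occur in
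partial realization \cite{Tet,GL} and, for positive measures, in the work of
Curto and Fialkow \cite{CF}. Goldman, Salman and Yomdin
\cite[Theorem 2.3]{GSY} use monic polynomials of degree $d$, with no rank
assumption, for real distinct nodes. Our converse is the usual divisibility
argument for Kronecker's theorem on the Hankel rank of a rational function
(see \cite{Kro} and \cite[Section 2]{BB} for that theorem). The proof below
does not invoke any of these results.

In Section \ref{sec:stieltjes} we pass from signals to rational functions.
In Section \ref{sec:solvability} we prove the criterion, and deduce a
quantitative form of \cite[Theorem 3.11]{BY} on the escape of nodes to
infinity. Finally, in Section \ref{sec:collisions}, which the proof of the
criterion does not use, we treat colliding nodes.

\section{The Stieltjes mapping}\label{sec:stieltjes}

As in \cite{BY}, we encode a signal by a rational function. All expansions
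and $O$-symbols refer to $z\to\infty$.

\begin{defn}
The \emph{Stieltjes transform} of the signal \eqref{eq:signal} is
\[
\SM(F)=\sum_{j=1}^{s}\sum_{\ell=0}^{d_{j}-1}
\frac{\ell!\,a_{j,\ell}}{(z-x_{j})^{\ell+1}}.
\]
\end{defn}

\begin{prop}\label{prop:stieltjes}
$\SM$ is a linear bijection from signals onto rational functions vanishing
at infinity. The poles of $\SM(F)$ are the nodes $x_{j}$, with orders
$d_{j}$. The coefficient of $z^{-k-1}$ in $\SM(F)$ is the left-hand side of
\eqref{eq:prony}.
\end{prop}

\begin{proof}
The first two assertions express the existence and uniqueness of partial
fraction decompositions. For the third, differentiate
$(z-x)^{-1}=\sum_{k\ge0}x^{k}z^{-k-1}$ with respect to $x$, $\ell$ times.
\end{proof}

\section{Solvability of the Pad\'e and Prony problems}
\label{sec:solvability}

\subsection{The criterion}

Put $S(z)=\sum_{k=0}^{2d-1}m_{k}z^{-k-1}$. By Proposition
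\ref{prop:stieltjes}, a signal solves Problem \ref{prob:prony} exactly when
its transform solves the following one.

\begin{problem}[Pad\'e problem of order $d$]\label{prob:pade}
Find a rational function $R=P/Q$, with $\deg P<\deg Q\le d$, such that
$R=S+O(z^{-2d-1})$. The function $R=0$ is allowed.
\end{problem}

\begin{defn}
Let $\M_{d}=\M_{d}(\mu)$ be the matrix $(m_{i+j})$ with $0\le i\le d-1$ and
$0\le j\le d$. For $0\le n\le d$, let $M_{n}$ be its upper left $n\times n$
block and $|M_{n}|$ the determinant of this block, with $|M_{0}|=1$.
\end{defn}

We identify a polynomial $U=\sum_{j=0}^{d}u_{j}z^{j}$ with the column
$\uu=(u_{0},\dots,u_{d})^{T}$. For $0\le i<d$, the coefficient of $z^{-i-1}$
in $US$ is $\sum_{j}m_{i+j}u_{j}$. So, if $V$ denotes the polynomial part
of $US$,
\begin{equation}
US-V=\sum_{i=0}^{d-1}(\M_{d}\uu)_{i}\,z^{-i-1}+O(z^{-d-1}).
\label{eq:key}
\end{equation}

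\begin{thm}[{\cite[Theorem 3.5]{BY}}]\label{thm:pade}
Let $\mu\in\CC^{2d}$, and let $r$ be the rank of $\M_{d}$. Problem
\ref{prob:pade} has a solution if and only if $|M_{r}|\neq0$. In this case
the solution is unique, and its reduced denominator has degree $r$.
\end{thm}

\begin{proof}
Suppose that $|M_{r}|\neq0$. The first $r$ columns of $\M_{d}$ are
independent, so they span all its $d+1$ columns. As $r\le d$, the last
column is a combination of the preceding ones. Thus $\M_{d}\uu=0$ for some
monic $U$ of degree $d$. Dividing \eqref{eq:key} by $U$ gives
$S-V/U=O(z^{-2d-1})$, so $V/U$ is a solution.

Conversely, let $R=P/Q$ be a solution in lowest terms, with $Q$ monic of
degree $n\le d$. For any $U$ of degree at most $d$ we have
$UR=US+O(z^{-d-1})$, so \eqref{eq:key} holds with $R$ in place of $S$ and
the same $V$. We claim that
\begin{equation}
Q\mid U\ \Longrightarrow\ \M_{d}\uu=0\ \Longrightarrow\
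(\M_{d}\uu)_{i}=0\text{ for all }i<n\ \Longrightarrow\ Q\mid U.
\label{eq:cycle}
\end{equation}
If $Q\mid U$, then $UR-V$ is a polynomial and contains no negative powers of
$z$. This is the first implication, and the second is trivial. For the
third, $UR-V=O(z^{-n-1})$ shows that the polynomial $UP-VQ$ is $O(z^{-1})$,
hence zero. Since $P$ and $Q$ are coprime, $Q\mid U$.

By \eqref{eq:cycle}, the kernel of $\M_{d}$ consists of the multiples of $Q$
of degree at most $d$. Its dimension is $d+1-n$, so $r=n$. A vector in the
kernel of $M_{n}$ is a polynomial of degree less than $n$ which, by the
third implication, is divisible by $Q$. It is therefore zero, and
$|M_{r}|\neq0$. Finally, $\mu$ determines $R$, because $Q$ is the monic
polynomial of least degree in the kernel of $\M_{d}$, and $P$ is the
polynomial part of $QS$.
\end{proof}

Proposition \ref{prop:stieltjes} translates this into the statement about
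signals.

\begin{thm}[{\cite[Theorem 3.6]{BY}}]\label{thm:prony}
Let $\mu\in\CC^{2d}$, and let $r$ be the rank of $\M_{d}$. Problem
\ref{prob:prony} has a solution if and only if $|M_{r}|\neq0$. In this case
the solution is unique up to the numbering of its nodes, and has rank $r$.
Its nodes and multiplicities are the poles, with their orders, of the
solution of Problem \ref{prob:pade}.
\end{thm}

The intermediate condition used in the proof is itself a criterion.

\begin{cor}\label{cor:column}
Problems \ref{prob:prony} and \ref{prob:pade} are solvable if and only if
the last column of $\M_{d}$ lies in the span of the other columns.
\end{cor}

\begin{proof}
Solvability implies $|M_{r}|\ne0$. The first paragraph of the proof of
Theorem \ref{thm:pade} leads from there to the column condition, and from
the column condition to a solution.
\end{proof}

\begin{example}
The following data show why degree $d$ is the convenient one. For $d=2$ and
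$\mu=(1,0,0,t)$ we have
\[
\M_{2}=\begin{bmatrix}1&0&0\\0&0&t\end{bmatrix}.
\]
The polynomial $U=z$ lies in the kernel for every $t$, although its fraction
$V/U=1/z$ matches $m_{3}$ only for $t=0$. A denominator of low degree thus
requires a further check. The polynomial $U=z^{2}$ gives the same fraction,
and it lies in the kernel exactly when $t=0$.
\end{example}

\subsection{Inversion near unsolvable data}

According to \cite[Theorem 3.11]{BY}, the largest modulus of a node tends to
infinity when solvable data approach unsolvable ones. Corollary
\ref{cor:column} gives this directly, together with a rate. For solvable
$\mu$, let $\rho(\mu)=\max_{j}|x_{j}|$, with $\rho(0)=0$.

\begin{thm}\label{thm:escape}
Suppose that Problem \ref{prob:prony} is unsolvable for
$\mu_{0}\in\CC^{2d}$. Then there is $c=c(\mu_{0})>0$ such that every
solvable $\mu\in\CC^{2d}$ satisfies
\[
1+\rho(\mu)\ge c\,\|\mu-\mu_{0}\|_{\infty}^{-1/d}.
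\]
\end{thm}

\begin{proof}
By Corollary \ref{cor:column}, there is a row vector $\mathbf{y}$ with
$\mathbf{y}\M_{d}(\mu_{0})=(0,\dots,0,1)$. Let $Q=\prod_{j}(z-x_{j})^{d_{j}}$
be the reduced denominator for $\mu$, and put $U=z^{d-\deg Q}Q$. Then
$u_{d}=1$ and $\|\uu\|_{1}\le(1+\rho(\mu))^{d}$, while $\M_{d}(\mu)\uu=0$ by
\eqref{eq:cycle}. Hence
\[
1=\mathbf{y}\M_{d}(\mu_{0}-\mu)\uu
\le\|\mathbf{y}\|_{1}\,\|\mu-\mu_{0}\|_{\infty}\,(1+\rho(\mu))^{d}.\qedhere
\]
\end{proof}

\begin{example}
The exponent $1/d$ cannot be increased in general. Let $\mu_{0}$ have
$m_{d}=1$ and all other entries zero. The first row of $\M_{d}(\mu_{0})$ is
$(0,\dots,0,1)$, so $\mu_{0}$ is unsolvable. For $\e>0$ the expansion
\[
\frac{\e z^{d-1}}{z^{d}-1/\e}=\frac{\e}{z}+\frac{1}{z^{d+1}}+O(z^{-2d-1})
\]
gives solvable data $\mu$ with $\|\mu-\mu_{0}\|_{\infty}=\e$ and
$\rho(\mu)=\e^{-1/d}$.
\end{example}

\section{Collisions and finite differences}\label{sec:collisions}

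When nodes collide, the coefficients $a_{j,\ell}$ may be unbounded. The
remedy of \cite{Yom,BY} is to expand the signal in divided differences. We
prove the two theorems of \cite{BY} on this subject by working with
elementary fractions, a possibility mentioned in \cite[Remark 6.13]{BY}.

Let $q=\prod_{i=1}^{k}(z-y_{i})$, with repetitions allowed. The divided
difference of an entire function $f$ at $y_{1},\dots,y_{k}$ is given by the
classical formula
\[
\frac{1}{2\pi i}\oint\frac{f(z)}{q(z)}\,dz,
\]
the integral being taken over a circle enclosing the nodes. Divided
differences depend continuously on their nodes. For entire $f$ this is
clear from the formula, and it also holds for smooth $f$ and real nodes
\cite{dB}. The residue of $\ell!\,f(z)(z-\tau)^{-\ell-1}$ at $\tau$ is
$f^{(\ell)}(\tau)$, so the divided difference is the signal $\SM^{-1}(1/q)$.

\begin{defn}
Fix $r\ge1$ and a partition $\mathcal{C}=\{X_{1},\dots,X_{p}\}$ of
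$\{1,\dots,r\}$. For $w=(x_{1},\dots,x_{r})\in\CC^{r}$, with repetitions
allowed, put $Q_{w}=\prod_{i}(z-x_{i})$.
\begin{enumerate}
\item $V_{w}$ is the $r$-dimensional space of signals with transforms
$A/Q_{w}$, $\deg A<r$. It is spanned by the $\delta^{(\ell)}(x-\tau)$ for
which $\tau$ occurs more than $\ell$ times in $w$.
\item For $1\le k\le|X_{j}|$, let $q_{j,k}$ be the product of $z-x_{i}$ over
the $k$ smallest $i\in X_{j}$, and let
$\Delta_{j,k}(w)=\SM^{-1}(1/q_{j,k})\in V_{w}$.
\item The point $w$ is \emph{subordinated} to $\mathcal{C}$ if coordinates
with indices in different parts of $\mathcal{C}$ are different.
\end{enumerate}
\end{defn}

\begin{thm}[{\cite[Theorem 6.11]{BY}}]\label{thm:basis}
The $r$ signals $\Delta_{j,k}(w)$ form a basis of $V_{w}$ if and only if $w$
is subordinated to $\mathcal{C}$. Near such a point they form a continuous
family of bases.
\end{thm}

\begin{proof}
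Write $Q_{j}=q_{j,|X_{j}|}$. For fixed $j$ the polynomials $Q_{j}/q_{j,k}$
have degrees $|X_{j}|-1,\dots,0$, so the fractions $1/q_{j,k}$ form a basis
of $W_{j}=\{A/Q_{j}:\deg A<|X_{j}|\}$. It remains to decide when the sum of
the $W_{j}$ is direct. If two of the $Q_{j}$ share a root $\tau$, both
corresponding spaces contain $1/(z-\tau)$. If no two share a root, poles
from different spaces cannot cancel. Each term of a vanishing sum then has
no poles and vanishes at infinity, so it is zero. The last assertion follows
because subordination is an open condition and divided differences are
continuous.
\end{proof}

\begin{thm}[{\cite[Theorem 6.14]{BY}}]
Let $\mu_{0}\in\CC^{2r}$ satisfy $|M_{r}|\neq0$. Let $w_{0}$ list, with
multiplicities, the nodes of its solution to the Prony problem of order $r$,
and suppose that $w_{0}$ is subordinated to $\mathcal{C}$. For $\mu$ near
$\mu_{0}$ the problem has a solution of rank $r$, whose nodes can be listed
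as a point $w$ near $w_{0}$. The coordinates $\beta_{j,k}$ of this solution
in the basis $\Delta_{j,k}(w)$ are continuous, possibly multivalued,
algebraic functions of $\mu$.
\end{thm}

\begin{proof}
Near $\mu_{0}$ we still have $|M_{r}|\neq0$, so Theorem \ref{thm:pade} with
$d=r$ gives a reduced solution $P/Q$ with $Q$ monic of degree $r$. Since $Q$
lies in the kernel of $\M_{r}$, Cramer's rule shows that its coefficients
are rational in $\mu$ and regular at $\mu_{0}$. The same holds for $P$, the
polynomial part of $QS$. In particular, the roots $w$ of $Q$ are continuous
multivalued algebraic functions of $\mu$. The coordinates are defined by
\[
P=\sum_{j,k}\beta_{j,k}\,\frac{Q_{w}}{q_{j,k}}.
\]
Comparing coefficients gives an $r\times r$ linear system whose matrix is
polynomial in $w$ and, by Theorem \ref{thm:basis}, invertible at $w_{0}$.
So the $\beta_{j,k}$ are rational functions of $(\mu,w)$, regular at
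$(\mu_{0},w_{0})$.
\end{proof}

\end{document}
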